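# On the asymptotic variance of particle filters for Gaussian signals with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of a particle filter is asymptotically normal, with a variance that depends on the observations. The usual proofs that these variances remain tight over time need a hidden Markov chain with a minorization property. We study scalar Gaussian signals of fractional type, to which these proofs do not apply. The observations are drawn from the model through a positive, bounded and locally dominated likelihood. For stationary long-memory signals, such as ARFIMA processes and fractional Gaussian noise, we obtain a dichotomy. If the observation laws at $x$ and $-x$ differ on a set of positive measure, the variances are tight for every bounded test function, with bounded moments of all orders below one. Otherwise, the mean standard deviation for the sign function grows at least like a power of time. Tightness also holds for nonstationary signals, including fractional Brownian motion with any Hurst index, when the domination is uniform and the state has an unbiased estimator with exponential tails. The results apply to fractional stochastic volatility models.

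**Key Words:** Particle filter, Asymptotic variance, Tightness, Long memory, Fractional Brownian motion, Stochastic volatility

**Short title:** Particle filters with long memory.

## 1 Introduction

In a state-space model, a hidden signal $(X_k)$ is seen through observations $(Y_k)$. They are independent given the signal, and $Y_k$ has conditional law $F(X_k,dy)$. We call $F$ the *channel*. The bootstrap particle filter uses $N$ particles to approximate the filter $\mathbb E(f(X_k)|Y_{0:k})$ and the predictor $\mathbb E(f(X_k)|Y_{0:k-1})$. Multiplied by $\sqrt N$, the two errors are asymptotically normal, with variances $\Gamma_{k|k:0}(f)$ and $\Delta_{k|k-1:0}(f)$. These variances fix the length of the Monte-Carlo confidence intervals, so one wants to know whether they stay under control as $k$ grows.

Early bounds relied on strong mixing of the signal (Del Moral and Guionnet (2001), Chopin (2004)). Following the work of Del Moral and Jacod (2001) on the Kalman model, Favetto (2009) regards the variances as random variables and proves that they are tight when the transition kernel satisfies a two-sided Doeblin condition. Whiteley (2013) and Douc *et al.* (2014) treat non-compact state spaces with local versions of this condition. Van Handel (2009) obtains time-average consistency for ergodic Markov signals under a tightness condition on the particles. More recently, Del Moral and Gerber (2026) allow unstable Markov signals confined by the likelihood, again under a local minorization.

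Many hidden signals are not Markov. Log-volatility, for instance, is modelled by long-memory processes (Breidt *et al.* (1998), Comte and Renault (1998)) or by fractional Brownian motion (Gatheral *et al.* (2018)). Each particle must then carry a whole path. The central limit theorem still holds at fixed $k$ (see Chronopoulou and Spiliopoulos (2015)). However, transitions from distinct paths are mutually singular, so no minorization is available. Chopin *et al.* (2011) handle dependence on the past that decays exponentially. With long memory, the signal is not even strongly mixing, and the dynamics depend on a remote past which resampling represents by very few paths.

We show that the observations can supply the forgetting which the signal lacks. We consider the scalar Gaussian signals of Assumptions **(A1)**–**(A2)** below. The observations are generated by the model, with a positive, bounded and locally dominated likelihood (**(B1)**–**(B2)**). Call the channel *even* if $F(x,\cdot)=F(-x,\cdot)$ for almost every $x$.

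* For a stationary signal with memory parameter $d\in(0,1/2)$ and any such channel which is not even, both variances are tight for all bounded $f$. Their moments of every order $\theta<1$ are bounded in $k$ (Theorem 1). No smoothness, convexity or minimal signal-to-noise ratio is needed.
* For the same signals and an even channel, the mean standard deviation for $f=\operatorname{sgn}$ is at least $ck^d$ for large $k$. For fractionally integrated white noise, the variances tend to infinity in probability (Theorem 2).
* For the nonstationary signals of **(A2)**, which include fractional Brownian motion, tightness and the moment bounds hold if the domination is uniform and the state has an unbiased estimator with exponential tails (Theorem 1).

In the two positive cases, the actual error is of order $N^{-1/2}$ in probability as soon as $N\ge k^{1+\varrho}$, for any fixed $\varrho>0$ (Corollary 1).

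The proof starts from the fact that the observations determine long sums of the signal more accurately than the prior does. This step adapts the reduction principle of Taqqu (1975). We then take two independent draws from the posterior and exchange blocks of coordinates between them. The likelihood cancels, and the exchanges form an Ising model whose long bonds are weak. Two-replica cluster representations come from statistical mechanics (Edwards and Sokal (1988), Chayes *et al.* (1998)), and cancellation plays a similar role in long-range spin glasses (Campanino *et al.* (1987)). The importance weights are controlled separately, through the information radius of Sibson (1969).

Section 2 contains the assumptions and the estimates on sums. Section 3 proves forgetting and tightness. Section 4 gives examples, and Section 5 treats even channels. The algorithm and two lemmas are in the Appendix.

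## 2 Notations, assumptions and preliminary results

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, $|\cdot|_q$ for that of $\ell^q$, and $|\cdot|$ for a Hilbert norm. The pairing $\langle t,z\rangle=\sum t_lz_l$ is bilinear. The vector $z_I$ is $z$ with its coordinates outside $I$ set to zero. Positive constants $c,C$ depend only on the model, and $C_p$ also depends on $p$. They never depend on time indices.

An *indented disc* is a set $\{|z|<R,\ z\ne1,\ |\arg(z-1)|>\vartheta\}$ with $R>1$ and $0<\vartheta<\pi/2$. A series $a(z)=\sum a_nz^n$ with real coefficients is *of order $d$* if it extends analytically to an indented disc on which
$$c|1-z|^d\le|a(z)|\le C|1-z|^d .$$
Let $(U_j)_{j\in\mathbb Z}$ be i.i.d. $\mathcal N(0,1)$, and write $\varphi(z)=\sum\varphi_nz^n$. The two assumptions **A** describe alternative classes of signals.

**(A1)** $X_k=\sum_{j\le k}\varphi_{k-j}U_j$, where $\varphi=1/a$ and $a$ has order $d\in(0,1/2)$. Moreover $r_n:=\operatorname{Cov}(X_0,X_n)\sim cn^{2d-1}$.

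**(A2)** Either $X_k=\sum_{j=0}^k\varphi_{k-j}U_j$, where $\varphi=1/a$ and $a$ has order $d>0$; or $X_{-1}=0$ and $X_k-X_{k-1}=\sum_{j\le k}\varphi_{k-j}U_j$, where $\varphi=(1-z)/a$ and $a$ has order $d\in(1/2,3/2)$.

The observations take values in a standard Borel space with a $\sigma$-finite measure $\kappa$.

**(B1)** $F(x,dy)=g(y|x)\kappa(dy)$, where $g$ is measurable and positive, and $g(y|\cdot)$ is bounded for $\kappa$-a.e. $y$.

**(B2)** For each $n\in\mathbb Z$ there is a measurable $\bar g_n$ such that $g(\cdot|x)\le\bar g_n$ for $x\in[n,n+2]$, and $\int\bar g_n\,d\kappa\le Ce^{C|n|}$.

**(B3)** The channel is not even.

**(B4)** Assumption **(B2)** holds with $\sup_n\int\bar g_n\,d\kappa<\infty$. There is a measurable $T$ such that, for all $x$,
$$\int T(y)F(x,dy)=x,\qquad\int e^{c|T(y)-x|}F(x,dy)\le C.$$

*Case I* means **(A1)** and **(B1)**–**(B3)**. *Case II* means **(A2)**, **(B1)** and **(B4)**. In Case I, put $d_0=d$ and fix $\gamma$ with $\max(1/2,2d)<\gamma<1/2+d$. In Case II, put $d_0=\min(d,1/4)$ and $\gamma=1/2$. In both cases $|a(z)|\le C|1-z|^{d_0}$, and we set
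$$q=1/\gamma\in(1,2],\qquad\delta=1/2+d_0-\gamma\in(0,1/2).$$

We treat prediction ($k'=k-1$) and filtering ($k'=k$) together. Let $\mu=\mathcal L(X_{0:k}|Y_{0:k'})$ and $\eta_i=\mathcal L(X_{0:i}|Y_{0:i-1})$. For $0\le i\le k$, let $h_i$ be the density of the marginal of $\mu$ on $X_{0:i}$ with respect to $\eta_i$, and set
$$D_i=\mu\big(f(X_k)\,|\,X_{0:i}\big)-\mu\big(f(X_k)\big).$$
The following is the usual central limit theorem (Del Moral (2004), Section 9.4; Chopin (2004)), applied to the path-valued chain $(X_{0:k})_k$.

**Theorem.** *Assume* **(B1)**, *and let $f$ be bounded and measurable. For fixed observations, $\sqrt N$ times the error of the bootstrap approximation of $\mu(f(X_k))$ converges in law to $\mathcal N(0,\mathcal V_k(f))$, where*
$$\mathcal V_k(f)=\sum_{i=0}^k\eta_i(h_i^2D_i^2).\tag{1}$$

Thus $\mathcal V_k$ stands for either $\Delta_{k|k-1:0}$ or $\Gamma_{k|k:0}$.

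We represent Taylor coefficients by contour integrals, as in Flajolet and Odlyzko (1990). Take an indented disc with smaller $R$ and larger $\vartheta$ than the one on which our functions are analytic. Let $\mathcal C$ be the image of its boundary under $\lambda=1/z$, and let $\nu$ be the image of $dz/(2\pi\mathrm iz)$. We always write $s=|1-\lambda|$. On $\mathcal C$, the quantities $s$, $1-|\lambda|$ and $|1-1/\lambda|$ are comparable. If $\psi(z)=\sum\psi_nz^n$ is $O(|1-z|^{-b})$ with $b<1$, Cauchy's formula gives the identity below. The inequality follows from $|\lambda|\le e^{-cs}$.
$$\psi_n=\int_{\mathcal C}\lambda^n\psi(1/\lambda)\,\nu(d\lambda),\qquad\int_{\mathcal C}s^{b'-1}|\lambda|^n|\nu|(d\lambda)\le C_{b'}(1+n)^{-b'}\quad(b'>0).\tag{2}$$
In particular $|a_n|\le C(1+n)^{-1-d_0}$. Let $A=(a_{n-l}\mathbf 1_{l\le n})_{0\le n,l\le k}$ and $U_-=(U_{-m})_{m\ge1}$.

**Proposition 1.** *Under* **(A1)** *or* **(A2)**, *there are $\varepsilon_0\in(0,1/4]$ and functions $\Theta_m(z)=\sum_n\Theta_{nm}z^n$, $m\ge1$, analytic on a common indented disc, such that for both signs*
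$$|\Theta_m(z)|\le C(m|1-z|)^{-1/2\pm\varepsilon_0}.\tag{3}$$
*For every $k$, with $\Theta=(\Theta_{nm})_{0\le n\le k,\,m\ge1}$,*
$$AX_{0:k}=U_{0:k}+\Theta U_-.\tag{4}$$

*Proof.* In the first model of **(A2)**, take $\Theta=0$. Otherwise $1/\varphi$ has some order $d'\in(-1/2,1/2)$. Put $G_n=\sum_{j\le n}\varphi_{n-j}U_j$ and $\varphi^{(m)}(z)=\sum_{n\ge0}\varphi_{n+m}z^n$. Coefficient by coefficient,
$$\sum_{n\ge0}G_nz^n=\varphi(z)\sum_{n\ge0}U_nz^n+\sum_{m\ge1}U_{-m}\varphi^{(m)}(z).$$
Dividing by $\varphi$ gives (4) with $\Theta_m=\varphi^{(m)}/\varphi$. By (2),
$$\varphi^{(m)}(z)=\int\lambda^m(1-\lambda z)^{-1}\varphi(1/\lambda)\,\nu(d\lambda).$$
For $z$ in a still smaller indented disc and $\alpha\in[0,1]$, we have $|1-\lambda z|\ge c(s+|1-z|)\ge cs^{1-\alpha}|1-z|^\alpha$. If $\alpha>d'$, then (2) gives $|\Theta_m(z)|\le C(m|1-z|)^{d'-\alpha}$. Take $\alpha=d'+1/2\pm\varepsilon_0$ with $\varepsilon_0=(1/2-|d'|)/2$. □

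From now on the contour is taken inside this smaller disc. For $0\le i,j\le k$, define vectors indexed by $0\le l\le k$:
$$u_i(\lambda)_l=\lambda^{i-l}\mathbf 1_{l\le i},\qquad t_j(\lambda)_l=\lambda^{l-j}\mathbf 1_{l\ge j}\sum_{m=0}^{k-l}a_m\lambda^m .$$
If $z$ is supported in $[0,i]$ and $z'$ in $[j,k]$, then
$$(Az)_n=\int\lambda^{n-i}\langle u_i(\lambda),z\rangle a(1/\lambda)\,\nu(d\lambda)\quad(n>i),\qquad\sum_{n=j}^k\lambda^{n-j}(Az')_n=\langle t_j(\lambda),z'\rangle,\tag{5}$$
$$\Theta^\top Az'=\int\lambda^j\langle t_j(\lambda),z'\rangle\,\big(\Theta_m(1/\lambda)\big)_{m\ge1}\,\nu(d\lambda).\tag{6}$$
In any fixed region $\{0<s\le C(1-|\lambda|)\}$, with $L=k-j+1$,
$$|u_i(\lambda)|_q\le Cs^{-\gamma},\qquad|t_j(\lambda)|_q\le C\min(1/s,L)^{1/2-\delta}.\tag{7}$$
The first bound is a geometric sum. For the second, write the partial sum in $t_j$ as $a(\lambda)$ minus its tail. This gives
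$$|t_j(\lambda)_l|\le Cs^{d_0}|\lambda|^{l-j}+C|\lambda|^L(k-l+1)^{-d_0}.$$
The two terms have $\ell^q$ norms at most $Cs^{d_0}\min(1/s,L)^\gamma$ and $Ce^{-csL}L^{\gamma-d_0}$, and $\gamma-d_0=1/2-\delta$.

Call a real random vector $V$ *regular* if $\|\langle t,V\rangle\|_p\le p|t|_q$ for all real $t$ and all $p\ge2$. Define the *size* of a seminorm $\mathcal N$ as the supremum of $\|\mathcal N(V)\|_p/p$ over $p\ge2$ and regular $V$. We use four elementary facts.

* If $V$ is regular, so is $V_I$.
* Deterministic unit vectors are regular. Hence a seminorm of size $\varsigma$ is $2\varsigma$-Lipschitz.
* For such a seminorm and regular $V$, $\mathbb P(\mathcal N(V)>x)\le Ce^{-cx/\varsigma}$.
* By Minkowski's inequality, for $\rho\in\{1,2\}$ and complex vectors $t(\lambda)$, the seminorm $(\int|\langle t(\lambda),\cdot\rangle|^\rho\,d|\nu|)^{1/\rho}$ has size at most $2(\int|t(\lambda)|_q^\rho\,d|\nu|)^{1/\rho}$.

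Under **(A1)**, a sum of $n$ consecutive states is of order $n^{1/2+d}$. The next proposition shows that the observations reduce this uncertainty to $n^\gamma$.

**Proposition 2.** *In Cases I and II, there are functions $\hat X_l$ of $Y_{0:l-1}$ and an integer $\ell_0$ such that $W=X-\hat X$ has the following properties.*

(i) *$W_{0:k}/C$ is regular for every $k$.*

(ii) *Let $\mathcal N_1,\dots,\mathcal N_n$ be seminorms of size at most one. Suppose that they depend on the coordinates in intervals of at most $n^{1-2d_0}$ points, at mutual distances greater than $\ell_0$. Then, for all $p$,*
$$\mathbb P\Big(\sum_{u=1}^n\mathcal N_u(W)>Cn\Big)\le C_pn^{-p}.$$

*Proof.* We construct a Gaussian sequence $X^\circ$ and a decomposition $W=\Psi+\Xi$ with two properties.

(a) Given $X^\circ$, the $\Xi_l$ are centred and $\ell_0$-dependent, and $\mathbb E(e^{c|\Xi_l|}|X^\circ)\le C$.

(b) $\Psi/C$ is regular. For each finite set $I$, the vector $\Psi_I$ is a $C|I|^{d_0}$-Lipschitz function of a standard Gaussian vector.

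These suffice. Split the indices modulo $\ell_0+1$ and apply Bernstein's inequality. Since $|t|_2\le|t|_q$, the vector $\Xi/C$ is regular conditionally on $X^\circ$, and (i) follows.

For (ii), the variables $\mathcal N_u(\Xi)$ are conditionally independent, with bounded conditional moments of each order. Their sum therefore exceeds $Cn$ with probability at most $C_pn^{-p}$. The sum $\sum\mathcal N_u(\Psi)$ has mean at most $Cn$. As a function of a standard Gaussian vector, it has Lipschitz constant at most $Cn^{1/2+2d_0(1-d_0)}$. This exponent is less than one, so Gaussian concentration gives (ii).

*Construction in Case II.* Let $\nabla$ be the backward difference, all sequences being zero at negative times. Take an integer $r\ge d$, with $r=2$ in the second model of **(A2)**. Put
$$\hat X=(\mathrm{Id}-\nabla^r)T(Y),\qquad X^\circ=X,\qquad\Psi=\nabla^rX.$$
Then $\Xi=-(\mathrm{Id}-\nabla^r)(T(Y)-X)$, and (a) follows from **(B4)**. The sequence $\Psi$ is a linear filter of white noise with bounded transfer function $(1-z)^r/a(z)$, except for $\Psi_0$ in the second model. Its covariance is thus bounded on $\ell^2$, which gives (b).

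*Construction in Case I.* Take $B,G,v,L$ and $b\ne0$ from Lemma 1 of the Appendix. Put $\hat X_l=0$ for $l<vL$, and otherwise
$$T_l=\prod_{j=1}^v\big(\mathbf 1_B(Y_{l-jL})-\mathbb P(Y_0\in B)\big),\qquad\hat X_l=(T_l-\mathbb ET_l)/b.$$
The spectral density of $X$ is bounded below. We may therefore write $X=X^\circ+X^w$, with independent stationary Gaussian terms and $X^w$ a nondegenerate white noise. Given $X^\circ$, the pairs $(X^w_l,Y_l)$ are independent. As $\hat X$ is bounded, (a) holds with $\Psi_l=\mathbb E(W_l|X^\circ)$ and $\ell_0=vL$.

For $l\ge vL$ we have $\mathbb E(\hat X_l|X^\circ)=\Phi(X^\circ_{l-L},\dots,X^\circ_{l-vL})$. The function $\Phi$ is a Gaussian convolution of a bounded function, so its first and second derivatives are bounded. The numbers $b_j=\mathbb E\,\partial_j\Phi$ add up to one, by the definition of $b$. With $H(x)=\Phi(x)-\sum b_jx_j$,
$$\Psi_l=\Big(X^\circ_l-\sum_jb_jX^\circ_{l-jL}\Big)-H(X^\circ_{l-L},\dots,X^\circ_{l-vL}).$$
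The first term has spectral density $O(|\omega|^{2-2d})$, so it is regular up to a constant. The same holds for the finitely many coordinates $\Psi_l=X_l^\circ$, $l<vL$.

Regard $S=\sum t_lH(X^\circ_{l-L},\dots,X^\circ_{l-vL})$ as a function of a standard Gaussian vector. Both $S$ and its gradient have mean zero. Expanding the Hilbert–Schmidt norm of its Hessian gives, pointwise,
$$\|\operatorname{Hess}S\|_{HS}^2\le C\sum_{l,l'}|t_lt_{l'}|(1+|l-l'|)^{4d-2}\le C|t|_q^2 .$$
The last step is Young's inequality, and uses $\max(1/2,2d)<\gamma<1$.

By the Poincaré inequality, $\mathbb E|\operatorname{grad}S|^2\le C|t|_q^2$. Also $|\operatorname{grad}S|$ is $C|t|_q$-Lipschitz. Apply the Gaussian inequality $\|\psi-\mathbb E\psi\|_p\le C\sqrt p\,\|\,|\operatorname{grad}\psi|\,\|_p$ (Pisier (1986)) first to $|\operatorname{grad}S|$ and then to $S$. We get $\|S\|_p\le Cp|t|_q$, so $\Psi/C$ is regular.

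Finally, $\Psi_I$ is a $C$-Lipschitz function of at most $(v+1)|I|$ coordinates of $X^\circ$. Their covariance matrix has absolute row sums at most $C|I|^{2d}$. This proves (b). □

## 3 Tightness of the asymptotic variances

Throughout this section we are in Case I or Case II. We first bound the weights $h_i$ in (1), and then the functions $D_i$.

**Proposition 3.** *For every $p>1$ and $0\le i\le k$, we have $\mathbb E\big[\eta_i(h_i^p)^{1/p}\big]\le C_p$.*

*Proof.* We may assume $i\le k'$, since otherwise $h_i=1$. In this proof, $A$, $\Theta$ and $t_0$ are built with horizon $i$. For $z\in\mathbb R^{i+1}$, set
$$\mathsf m(z)=\Big(z_i,\ \Big(\sum_{l\le i}a_{i+n-l}z_l\Big)_{n\ge1},\ \Theta^\top Az\Big)\in\mathbb R\oplus\ell^2\oplus\ell^2 .$$

*Step 1: $\mathsf m$ controls the influence of the past.* Let $\ell(y|x)$ be the density of $Y_{i+1:k'}$ given $X_{0:i}=x$, equal to one if $i=k'$. We claim that
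$$|\mathsf m(x-x')|\le1\quad\Longrightarrow\quad\int\ell(y|x)^p\,\ell(y|x')^{1-p}\,d\kappa(y)\le e^{p(p-1)/2},\tag{8}$$
where $\kappa$ also denotes the product measure.

By (4), given $X_{0:i}=x$, the vector $U_-$ is Gaussian with covariance $P=(\mathrm{Id}+\Theta^\top\Theta)^{-1}$ and mean $P\Theta^\top Ax$. (Only finitely many linear combinations of $U_-$ are involved.) The future $X_{i+1:k}$ is a fixed function of $U_-$ and of the independent variables $U_{i+n}-\sum_{l\le i}a_{i+n-l}x_l$, $n\ge1$.

Replacing $x$ by $x'$ shifts this Gaussian family by a vector whose Mahalanobis norm is at most $|\mathsf m(x-x')|$, because $P\le\mathrm{Id}$. The bound (8) holds for two such Gaussian laws by direct computation. By Jensen's inequality, it is preserved by a common Markov kernel.

*Step 2: $\mathsf m$ is close to having finite rank.* By (2) and (6), each of the last two components of $\mathsf m$ has the form $\int\langle\tau(\lambda),z\rangle\,\mathsf v(\lambda)\,\nu(d\lambda)$, where
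$$\tau=u_i,\quad\mathsf v=a(1/\lambda)(\lambda^n)_{n\ge1}\qquad\text{or}\qquad\tau=t_0,\quad\mathsf v=(\Theta_m(1/\lambda))_{m\ge1}.$$
In both cases (3) and (7) give $|\tau(\lambda)|_q|\mathsf v(\lambda)|\le Cs^{\delta-1}$. Hence $|\mathsf m(\cdot)|$ has size at most $C$.

Fix an integer $r\ge1$. The part $s<2^{-r}$ of the integral has size at most $C2^{-\delta r}$. Cut the rest of $\mathcal C$ into $O(r)$ arcs, each inside a disc with centre $\lambda_0\in\mathcal C$ and radius $c|1-\lambda_0|$. For small $c$, (7) holds on the doubled discs, where $s$ is comparable to $|1-\lambda_0|$.

On each arc, replace $\tau$ by its Taylor polynomial of degree $r$ at $\lambda_0$. By Cauchy's inequalities, the total error has size at most $C2^{-r}$. Taking real and imaginary parts, we obtain a real subspace $E_r$ of dimension at most $Cr^2$ such that $\operatorname{dist}(\mathsf m(\cdot),E_r)$ has size at most $C2^{-\delta r}$.

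*Step 3: a partition.* Let $S_r=\{w:\ |w|\le2^{\delta r},\ \operatorname{dist}(w,E_r)\le1/4\}$. This set is covered by $e^{Cr^3}$ balls of radius $1/2$. By Proposition 2(i),
$$\mathbb P\big(\mathsf m(W_{0:i})\notin S_r\big)\le C\exp(-c2^{\delta r}).$$
Split each $S_r\setminus\bigcup_{r'<r}S_{r'}$ along such a covering. We get disjoint Borel sets $O_n$, of diameter at most one, whose union contains $\mathsf m(W_{0:i})$ almost surely, and
$$\sum_n\mathbb P\big(\mathsf m(W_{0:i})\in O_n\big)^{1/(2p)}\le C\sum_{r\ge1}\exp\big(Cr^3-c2^{\delta r}/p\big)\le C_p.\tag{9}$$

*Step 4: conclusion.* Fix $Y_{0:i-1}$. The function $h_i$ is the likelihood of $Y_{i:k'}$ given $X_{0:i}$, divided by the conditional density of $Y_{i:k'}$. Therefore
$$\mathbb E\big[\eta_i(h_i^p)^{1/p}\,\big|\,Y_{0:i-1}\big]=\iint\Big(\int g(y_i|x_i)^p\ell(y|x)^p\,\eta_i(dx)\Big)^{1/p}d\kappa(y_i)\,d\kappa(y).$$
By the triangle inequality, we may treat separately the cells $\mathcal O_n=\{x:\mathsf m(x-\hat X_{0:i})\in O_n\}$.

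On a cell, $x_i$ varies by at most one. So $g(\cdot|x_i)$ is bounded there by a single envelope, whose integral is at most $\Lambda(x_i)$ for every $x$ in the cell. Here $\Lambda(x)=Ce^{C|x|}$ in Case I and $\Lambda=C$ in Case II. Pick $x'$ in the cell. Jensen's inequality for the probability $\ell(y|x')d\kappa(y)$, together with (8), gives
$$\int\Big(\int_{\mathcal O_n}\ell(y|x)^p\eta_i(dx)\Big)^{1/p}d\kappa(y)\le e^{(p-1)/2}\eta_i(\mathcal O_n)^{1/p}.$$
The cell thus contributes at most $C_p\,\eta_i(\mathbf 1_{\mathcal O_n}\Lambda^p)^{1/p}$. By the Jensen and Cauchy–Schwarz inequalities, this has mean at most
$$C_p\|\Lambda(X_i)\|_{2p}\,\mathbb P\big(\mathsf m(W_{0:i})\in O_n\big)^{1/(2p)}.$$
We conclude with (9). □

Let $K$ be the inverse of the covariance matrix of $X_{0:k}$. The next proposition bounds the interaction, through $K$, of two separate parts of a regular vector.

**Proposition 4.** *There is $\varepsilon\in(0,\delta)$ with the following property. Let $I\subset[0,i]$ and $I'\subset[j,k]$, where $i<j$ and $j\ge k/2$.*

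(i) *For regular $V$ and $p\ge2$,*
$$\|\langle V_I,KV_{I'}\rangle\|_p\le C_p\,(j-i)^{-1/2-\varepsilon}\min(j-i,\,k-j+1)^{1/2}.$$

(ii) *There is a seminorm $\mathcal N$ of size at most $C$, depending only on the coordinates in $I\cup I'$, such that $|\langle z_I,Kz_{I'}\rangle|\le\mathcal N(z)^2$ for all $z$.*

*Proof.* Put $L=k-j+1$ and $P=(\mathrm{Id}+\Theta^\top\Theta)^{-1}$. By (4), $K=A^\top A-A^\top\Theta P\Theta^\top A$. With $y=\Theta^\top Az_I$ and $y'=\Theta^\top Az_{I'}$, formula (5) gives
$$\langle z_I,Kz_{I'}\rangle=\int\lambda^{j-i}a(1/\lambda)\langle u_i(\lambda),z_I\rangle\langle t_j(\lambda),z_{I'}\rangle\,\nu(d\lambda)-\langle y',Py\rangle.\tag{10}$$

Apply the Cauchy–Schwarz inequality to both terms. This proves the bound in (ii), with $\mathcal N$ the sum of the four seminorms
$$\Big(\int|a(1/\lambda)\langle u_i,z_I\rangle|^2d|\nu|\Big)^{1/2},\qquad\Big(\int|\langle t_j,z_{I'}\rangle|^2d|\nu|\Big)^{1/2},\qquad|y|,\qquad|y'|.$$
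The first two have bounded size by (7), since $s^{2\delta-1}$ is integrable. The last two have bounded size by Step 2 of the previous proof.

For (i), take $z=V$. By Hölder's inequality, (7) and (2), the integral in (10) has $L^p$ norm at most
$$C_p\int|\lambda|^{j-i}s^{\delta-1/2}\min(1/s,L)^{1/2-\delta}d|\nu|\le C_p(j-i)^{-1/2-\delta}\min(j-i,L)^{1/2-\delta}.$$

For the other term we conjugate by a weight, as in Combes and Thomas (1973). By (2) and (3),
$$|\Theta_{nm}|\le C\big((n+1)m\big)^{-1/2}\exp\Big(-\varepsilon_0\Big|\log\frac{n+1}m\Big|\Big).$$
For $|\varepsilon|\le\varepsilon_0/2$, let $\Theta^{(\varepsilon)}$ have entries $\Theta_{nm}((n+1)/m)^\varepsilon$. Schur's test, with the vectors $(n+1)^{-1/2}$ and $m^{-1/2}$, gives $\|\Theta\|\le C$ and $\|\Theta^{(\varepsilon)}-\Theta\|\le C|\varepsilon|$ in operator norm.

Let $w=\operatorname{diag}(m^\varepsilon)$. Then $w\Theta^\top\Theta w^{-1}=(\Theta^{(-\varepsilon)})^\top\Theta^{(\varepsilon)}$ is within $C|\varepsilon|$ of the nonnegative operator $\Theta^\top\Theta$. Fix $\varepsilon\in(0,\delta)$ small enough that $\|wPw^{-1}\|\le2$. Then $|\langle y',Py\rangle|\le2|w^{-1}y'|\,|wy|$.

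By (3), $|w^{\pm1}(\Theta_m(1/\lambda))_m|\le Cs^{-1/2\mp\varepsilon}$. Now use (6), with $j=0$ in the case of $y$, and (7):
$$\big\||wy|\big\|_{2p}\le C_p\int s^{\delta-\varepsilon-1}d|\nu|\le C_p,$$
$$\big\||w^{-1}y'|\big\|_{2p}\le C_pL^{1/2}\int|\lambda|^js^{\varepsilon-1/2}d|\nu|\le C_pL^{1/2}j^{-1/2-\varepsilon}.$$
Since $j\ge j-i$ and $L\le2j$, this proves (i). □

We can now prove that the posterior forgets the past at a summable rate.

**Proposition 5.** *For bounded measurable $f$, $p\ge1$ and $0\le i\le k$,*
$$\|\mu(D_i^2)\|_p\le C_p\|f\|_\infty^2\,(1+k-i)^{-1-\varepsilon}.$$

*Proof.* We may assume that $k-i$ is large. Fix an integer $\alpha\ge8/\varepsilon$, and let $M$ be the largest integer with $(M-1)^\alpha\le(k-i)/2$. Going backwards from $k$, cut $[0,k]$ into blocks
$$I_u=\{l:(u-1)^\alpha\le k-l<u^\alpha\}\quad(1\le u<M),\qquad I_M=[0,\,k-(M-1)^\alpha].$$
Then $I_1=\{k\}$, $I_M\supset[0,i]$, and $I_u\subset[k/2,k]$ for $u<M$.

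*Step 1: exchanging blocks.* Given $Y_{0:k'}$, let $X$ and $X'$ be independent with law $\mu$. Put $Z=X-X'=W-W'$, where $W'=X'-\hat X$. Unconditionally, $W'$ has the law of $W$. Hence $Z/C$ is regular, and Proposition 2(ii) also holds for $Z$.

The conditional density of $(X,X')$ is proportional to
$$\exp\Big(-\tfrac14\langle X+X',K(X+X')\rangle-\tfrac14\langle Z,KZ\rangle\Big)\prod_{l\le k'}g(Y_l|X_l)\,g(Y_l|X'_l).$$
Let $\sigma\in\{\pm1\}^M$ act by exchanging $X$ and $X'$ on the blocks with $\sigma_u=-1$. This preserves Lebesgue measure, the sum $X+X'$ and the product of likelihoods. It multiplies $Z_{I_u}$ by $\sigma_u$. The law of $(X,X')$ is therefore unchanged if we apply a random $\sigma$, drawn with probability proportional to
$$\exp\Big(\sum_{u<v}J_{uv}\sigma_u\sigma_v\Big),\qquad J_{uv}=-\tfrac12\langle Z_{I_v},KZ_{I_u}\rangle.$$

Given $J$, consider independent percolation on $\{1,\dots,M\}$ with edge probabilities $\rho_{uv}=1-e^{-2|J_{uv}|}$. Let $x_b$ be the probability that $1$ is connected to $\{b,\dots,M\}$.

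The product $(D_i(X)-D_i(X'))(f(X_k)-f(X'_k))$ has conditional mean $2\mu(D_i^2)$, and the action of $\sigma$ multiplies it by $\sigma_1\sigma_M$. By Lemma 2 of the Appendix,
$$2\mu(D_i^2)\le2\|f\|_\infty\,\mathbb E\big[|D_i(X)-D_i(X')|\,x_M\,\big|\,Y_{0:k'}\big].$$
The Cauchy–Schwarz inequality gives
$$\mu(D_i^2)\le2\|f\|_\infty^2\,\mathbb E(x_M^2\,|\,Y_{0:k'}).\tag{11}$$

*Step 2: the couplings.* Call an index $b\in[3,M]$ *good* if both of the following hold, where $C_1$ is a large constant:

* $|J_{ub}|\le b^{2-\alpha(1/2+\varepsilon)}u^{\alpha/2}$ for all $u\le b-2$;
* $|J_{u,u+1}|\le C_1$ for at least half of the integers $u\in[b/2,b)$.

We claim that $\mathbb P(b\text{ is not good})\le C_pb^{-p}$ for all $p$. It suffices to consider large $b$.

For $u\le b-2$, the distance between $I_b$ and $I_u$ is at least $(b-1)^{\alpha-1}$, and $I_u$ lies among the last $u^\alpha$ sites. Proposition 4(i) gives $\|J_{ub}\|_p\le C_pb^{1-\alpha(1/2+\varepsilon)}u^{\alpha/2}$. Markov's inequality and a union bound deal with the first condition.

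For the second, let $n=\lfloor b/2\rfloor$ be the number of indices concerned, and let $\ell=\lfloor n^{1-2d_0}/2\rfloor$. Take a window of $\ell$ sites on each side of the boundary between $I_{u+1}$ and $I_u$. For large $b$, each window lies in these two blocks, and the windows are more than $\ell_0$ apart.

By Proposition 4(ii), the part of $J_{u,u+1}$ with both sites in the window is bounded by $\mathcal N_u(Z)^2$, where $\mathcal N_u$ has bounded size and depends only on the window. The remainder is a sum of two interactions between sets more than $\ell$ apart. By Proposition 4(i), it has $L^p$ norm at most $C_p\ell^{-\varepsilon}$ for every $p$.

Using also Proposition 2(ii), we see that outside an event of probability $C_pb^{-p}$, all remainders are at most one in absolute value and $\sum\mathcal N_u(Z)\le Cn$. At least half of the $\mathcal N_u(Z)$ are then at most $2C$. This proves the claim.

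Let $b_0$ be the largest index which is not good, with $b_0=0$ if there is none. Then $\|b_0\|_p\le C_p$ for all $p$.

*Step 3: the connection probabilities.* We use a recursion of the kind studied by Simon (1980). Call an edge $\{u,v\}$ *long* if $u\le v-2$. Consider an open self-avoiding path from $1$, stopped on entering $\{b,\dots,M\}$.

If it uses no long edge with upper end $v\ge b/2$, then all the edges $\{u,u+1\}$ with $b/2\le u<b$ are open. If it uses such an edge $\{u,v\}$, then $u<b$, and $1$ is connected to $\{u,\dots,M\}$ without that edge. By independence,
$$x_b\le\prod_{b/2\le u<b}\rho_{u,u+1}+\sum_{v\ge b/2}\ \sum_{u<b,\ u\le v-2}x_u\,\rho_{uv}.\tag{12}$$

Put $\beta=\alpha(1+\varepsilon)/2$ and $b_1=\max(2b_0,b_*)$, where $b_*\ge6$ is a constant. We show by induction that $x_b\le(b_1/b)^\beta$. This is trivial for $b\le b_1$. For $b>b_1$, all indices $v\ge b/2$ are good. Since $\rho_{uv}\le2|J_{uv}|$ and $\alpha\varepsilon/2\ge4$, (12) gives
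$$x_b\le e^{-cb}+2b_1^\beta\sum_{u\ge1}u^{-\alpha\varepsilon/2}\sum_{v\ge b/2}v^{2-\beta-\alpha\varepsilon/2}\le e^{-cb}+Cb_1^\beta b^{-\beta-1}.$$
This is at most $(b_1/b)^\beta$ if $b_*$ is large enough.

Since $M^\alpha>(k-i)/2$, we obtain $x_M^2\le Cb_1^{2\beta}(k-i)^{-1-\varepsilon}$. The result follows from (11) and the moment bounds on $b_0$. □

We now state the main result.

**Theorem 1.** *Assume either* **(A1)** *and* **(B1)**–**(B3)**, *or* **(A2)**, **(B1)** *and* **(B4)**. *For every $\theta\in(0,1)$ there is $C_\theta<\infty$ such that, for all bounded measurable $f$,*
$$\sup_{k\ge0}\mathbb E\big[\Delta_{k|k-1:0}(f)^\theta+\Gamma_{k|k:0}(f)^\theta\big]\le C_\theta\|f\|_\infty^{2\theta}.$$
*In particular, both sequences of variances are tight.*

*Proof.* Let $\|f\|_\infty\le1$, so that $|D_i|\le2$. It suffices to consider $\theta>1/(1+\varepsilon)$. Choose $p$ so large that
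$$\theta(1+1/p)<1,\qquad\zeta:=\theta(1-1/p)(1+\varepsilon)>1.$$
Put $H_i=\eta_i(h_i^{p+1})^{1/(p+1)}$. Hölder's inequality under $\mu$ gives
$$\eta_i(h_i^2D_i^2)=\mu(h_iD_i^2)\le\mu(h_i^p)^{1/p}\,\mu\big(|D_i|^{2p/(p-1)}\big)^{1-1/p}\le4H_i^{1+1/p}\mu(D_i^2)^{1-1/p}.$$
Raise this to the power $\theta$ and apply Hölder's inequality under $\mathbb P$. By Propositions 3 and 5,
$$\mathbb E\big[\eta_i(h_i^2D_i^2)^\theta\big]\le C_\theta(1+k-i)^{-\zeta}.$$
Since $x\mapsto x^\theta$ is subadditive, summing over $i$ in (1) proves the theorem. □

These estimates also bound the error for a finite number of particles.

**Corollary 1.** *Under the assumptions of Theorem 1, let $f$ be bounded and measurable, and let $e_k^N$ be the error of the particle predictor or filter. For every $\varrho>0$, the family $\{\sqrt N\,e_k^N:\ N\ge k^{1+\varrho}\}$ is tight under the joint law of the observations and the particles.*

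*Proof.* We use the notations of Section 6.1 and the standard martingale decomposition (Del Moral (2004)). Let $R_i=\prod_{l<i}\eta_l^N(g_l)/\eta_l(g_l)$. Given $Y_{0:l-1}$ and the particles up to time $l$, the observation $Y_l$ has density $\eta_l(g(y|\cdot))$. So $(R_i)$ is a nonnegative martingale with mean one under the joint law, and $\mathbb P(\max_iR_i>L)\le1/L$.

Now condition on the observations. For a bounded function $\psi$ of $X_k$, put $\psi_i=h_i\,\mu(\psi|X_{0:i})$ and $M(\psi)=R_k\eta_k^N(\psi_k)$. Then $e_k^N=M(f-\mu f)/M(1)$, and
$$M(\psi)-\mu(\psi)=\sum_{i=0}^kR_i\,(\eta_i^N-\bar\eta_i^N)(\psi_i)$$
is a sum of martingale differences. By induction on $i$, the measure $R_i\bar\eta_i^N$ has conditional mean $\eta_i$. After inserting the predictable indicators $\mathbf 1_{R_i\le L}$, the sum therefore has conditional second moment at most $LN^{-1}\sum_i\eta_i(\psi_i^2)$.

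For $\psi=f-\mu f$, the last sum is $\mathcal V_k(f)$. For $\psi=1$, it is at most $\sum_iH_i^{1+1/p}$, whose moment of order $\theta$ is at most $C_\theta(k+1)$ for large $p$. Chebyshev's inequality and $\min(1,x)\le x^\theta$ give, for $\|f\|_\infty\le1$,
$$\mathbb P(\sqrt N|e_k^N|>x)\le\frac1L+C_\theta\Big(\frac L{x^2}\Big)^\theta+C_\theta(k+1)\Big(\frac LN\Big)^\theta.$$
Take $\theta>1/(1+\varrho)$. Choose $L$ large, then $N_0$ such that the last term is small for $N\ge N_0$, and then $x>2\sqrt{N_0}$ large. For $N<N_0$ the probability is zero. □

## 4 Discussion and examples

### 4.1 Checking (A1) and (A2)

**Example 1.** A causal invertible ARFIMA process has $a(z)=(1-z)^dP(z)/Q(z)$, where the polynomials $P,Q$ have no zero in the closed unit disc. This function has order $d$. For $0<d<1/2$, the stationary process satisfies **(A1)**; the covariance asymptotics are in Hosking (1981). The process started from zero satisfies **(A2)** for every $d>0$.

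**Example 2.** The order can be checked on the spectral density $S$. Suppose that $S(\omega)$ is comparable to $|1-e^{\mathrm i\omega}|^{-2d}$ on $(0,2\pi)$. Suppose also that it extends analytically, with the same upper bound, to the rhombus $|\operatorname{Im}\omega|<\min(\operatorname{Re}\omega,2\pi-\operatorname{Re}\omega)$. By Cauchy's inequalities, the lower bound persists in a thinner rhombus.

Let $a$ be the outer function with $|a|^{-2}=S$ on the circle and $a(0)>0$. In the unit disc, $\log|a(z)/(1-z)^d|$ is the Poisson integral of a bounded function, hence bounded. Since $\log S$ is real analytic, $a$ continues across the circle away from $1$. The identity $a(e^{\mathrm i\omega})a(e^{-\mathrm i\omega})S(\omega)=1$ then extends it to an indented disc, with the same bounds. Thus $a$ has order $d$.

Put $\Sigma_\psi(\omega)=\sum_{n\ge0}\big[\psi(2\pi n+\omega)+\psi(2\pi n+2\pi-\omega)\big]$. The criterion applies, with $d=H-1/2$, to two standard processes:

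* fractional Gaussian noise, where $S\propto(1-\cos\omega)\Sigma_\psi$ and $\psi(x)=x^{-1-2H}$;
* the regularly sampled fractional Ornstein–Uhlenbeck process, where $S\propto\Sigma_\psi$ and $\psi(x)=x^{1-2H}/(c^2+x^2)$.

For $1/2<H<1$, both satisfy **(A1)**; see Cheridito *et al.* (2003) for the covariance of the second. Fractional Brownian motion at the times $1,2,\dots$ satisfies **(A2)** for every $H\in(0,1)$.

### 4.2 Checking the assumptions on the channel

In these examples, $(\epsilon_k)$ is an i.i.d. $\mathcal N(0,1)$ sequence independent of the signal.

**Example 3.** In the stochastic volatility model $Y_k=e^{X_k/2}\epsilon_k$, take $\bar g_n=e\,g(\cdot|n+2)$ and $T(y)=\log y^2-\mathbb E\log\epsilon_0^2$. Assumptions **(B1)**–**(B4)** all hold. Theorem 1 therefore covers long-memory log-volatility, as well as a fractional Brownian log-volatility with any Hurst index.

**Example 4.** If $Y_k$ takes finitely many values, each with positive probability under every $F(x,\cdot)$, then **(B1)**–**(B2)** hold. They also hold for Poisson counts with intensity $e^{X_k}$: take $\bar g_n(y)=1$ for $y\le e^{n+2}$, and $\bar g_n(y)=g(y|n+2)$ otherwise. So probit, logit and Poisson observations of a signal satisfying **(A1)** give tight variances.

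**Example 5.** Let $Y_k=P(X_k)+\epsilon_k$, where $P$ is a polynomial and $X$ satisfies **(A1)**. Then **(B1)**–**(B2)** hold, and Theorem 1 applies as soon as $P$ has one nonzero odd coefficient, however small. This includes $P(x)=x^3-3r_0x$, for which every observation is uncorrelated with every state.

### 4.3 Scope of the results

Our proofs use that the data come from the model, and they do not cover misspecification. Stationary signals with $d<0$ are not covered either. Theorem 1 is uniform in time, but Corollary 1 requires $N$ to grow with $k$. We do not prove a bound for fixed $N$ that is uniform in time.

## 5 The even case

We now show that **(B3)** cannot be removed. Even channels include $Y_k=X_k^2+\epsilon_k$, and also the model $Y_k=|X_k|\epsilon_k$ simulated by Chronopoulou and Spiliopoulos (2015).

**Theorem 2.** *Assume* **(A1)** *and* **(B1)**, *and suppose that the channel is even. Let $\mathcal V_k$ be either $\Delta_{k|k-1:0}(\operatorname{sgn})$ or $\Gamma_{k|k:0}(\operatorname{sgn})$.*

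(i) *For large $k$, $\mathbb E\,\mathcal V_k^{1/2}\ge ck^d$.*

(ii) *If $a(z)=(1-z)^d$, then $\mathcal V_k\to\infty$ in probability.*

*Proof.* The pairs $(X,Y)$ and $(-X,Y)$ have the same law, so $\mu(\operatorname{sgn}X_k)=0$. For any function $S$ of $X_{0:i}$, Jensen's inequality gives
$$\eta_i(h_i^2D_i^2)^{1/2}\ge\mu(|D_i|)\ge\mu(\operatorname{sgn}X_k\operatorname{sgn}S).\tag{13}$$

(i) Take $S=X_0+\dots+X_i$ with $k/4\le i\le k/2$. For large $k$, $\operatorname{Cov}(X_k,S)\ge ck^{2d}$ and $\operatorname{Var}S\le Ck^{1+2d}$. The right side of (13) thus has mean
$$\tfrac2\pi\arcsin\operatorname{Corr}(X_k,S)\ge ck^{d-1/2}.$$
Since $\mathcal V_k^{1/2}\ge(k+1)^{-1/2}\sum_i\eta_i(h_i^2D_i^2)^{1/2}$, the bound follows.

(ii) We have $|a(e^{\mathrm i\omega})|^2=2^d\big(1-\sum_{n\ge1}w_n\cos^n\omega\big)$, where $w_n>0$ and $\sum w_n=1$. The covariance is therefore proportional to the Green function of a transient symmetric random walk. Restricted to $[0,k]$, this Green function is $(\mathrm{Id}-Q)^{-1}$, where $Q$ is the substochastic kernel of successive visits to $[0,k]$. Hence the off-diagonal entries of $K$ are nonpositive.

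Given $|X_0|,\dots,|X_k|$, the signs thus form a ferromagnetic Ising model with no external field. They are conditionally independent of the observations, because the channel is even. By the inequality of Fortuin *et al.* (1971), increasing functions of these signs are nonnegatively correlated.

Given $X_{0:k-1}$, the state $X_k$ is Gaussian, with variance $v_k\in[c,C]$ and mean $m_k=\sum_{n=1}^k\phi_{kn}X_{k-n}$. By Hosking (1981),
$$\phi_{kn}=|a_n|\prod_{l=k-n+1}^k\frac l{l-d}\ \ge\ cn^{-1-d}.$$
For $1\le j\le k/2$, put $S_j=j^{-1/2-d}(X_{k-2j+1}+\dots+X_{k-j})$, whose variance lies in $[c,C]$. For a small $c_0>0$, the linear form $m_k-c_0j^{-1/2}S_j$ has nonnegative coefficients.

Let $\psi(t)=\tanh(|X_k|t/v_k)$, so that $\mathbb E(\operatorname{sgn}X_k\mid X_{0:k-1},|X_k|)=\psi(m_k)$. The variables $\psi(m_k-c_0j^{-1/2}S_j)$ and $\operatorname{sgn}S_j$ are odd increasing functions of the signs. Their product has nonnegative conditional mean, and therefore
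$$\mu(\operatorname{sgn}X_k\operatorname{sgn}S_j)\ge\mu\big(|\psi(m_k)-\psi(m_k-c_0j^{-1/2}S_j)|\big)\ge c_R\,j^{-1/2}\mu(E_j).$$
Here $R>1$ is arbitrary, $c_R>0$, and $E_j$ is the event that $|m_k|\le R$ and that $|X_k|$ and $|S_j|$ lie in $[1/R,R]$.

By (13) with $i=k-j$, we have $\mathcal V_k\ge c_R^2\sum_{j\le k/2}\mu(E_j)^2/j$. Moreover $\mathbb E[1-\mu(E_j)^2]\le2\mathbb P(E_j^c)\le C/R$. By Markov's inequality, with probability at least $1-2C/R$,
$$\mathcal V_k\ge\tfrac12c_R^2\sum_{j\le k/2}\frac1j .$$
Let $k\to\infty$, and then $R\to\infty$. □

Together, the two theorems give the following characterization.

**Corollary 2.** *Assume* **(A1)**, **(B1)** *and* **(B2)**. *Then $\sup_k\mathbb E\,\mathcal V_k(f)^{1/2}<\infty$ for every bounded measurable $f$ if and only if the channel is not even. If $a(z)=(1-z)^d$, this is also equivalent to the tightness of $(\mathcal V_k(f))_k$ for every such $f$.*

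For the other signals satisfying **(A1)**, we have not proved that an even channel excludes tightness itself.

## 6 Appendix

### 6.1 Bootstrap particle filter on paths

Write $g_i(x_{0:i})=g(Y_i|x_i)$, and let $\bar\eta_0^N$ be the law of $X_0$. For $i\ge0$, repeat the following steps.

**Sampling.** Draw $N$ conditionally independent paths from $\bar\eta_i^N$. Their empirical measure is $\eta_i^N$.

**Updating and prediction.** Define $\bar\eta_{i+1}^N$ as the law obtained by selecting one of these paths with probability proportional to $g_i$, and appending a draw from $\mathcal L(X_{i+1}|X_{0:i})$ evaluated at that path.

The particle predictor is $\eta_k^N(f)$ and the particle filter is $\eta_k^N(g_kf)/\eta_k^N(g_k)$, where $f$ acts on the last coordinate.

### 6.2 A statistic which detects the mean level

**Lemma 1.** *Assume* **(A1)** *and* **(B3)**. *There are a measurable set $B$ and integers $v,L\ge1$ such that, with $G(x)=F(x,B)-\mathbb P(Y_0\in B)$,*
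$$b:=\frac d{d\theta}\,\mathbb E\prod_{j=1}^vG(X_{jL}+\theta)\Big|_{\theta=0}\ne0.$$

*Proof.* The observation $\sigma$-field is generated by a countable algebra. By **(B3)**, we can therefore choose $B$ such that $G$ is not almost everywhere even. Let $c_n=\mathbb E[G(\sqrt{r_0}\,\xi)\,He_n(\xi)]$, where $\xi\sim\mathcal N(0,1)$ and $He_n$ is the monic Hermite polynomial of degree $n$. Then $c_0=0$. Let $m$ be the least index with $c_m\neq0$, and let $m'$ be the least odd index with $c_{m'}\ne0$. Take $v=m'+2$.

Let $(\xi_1,\dots,\xi_v)$ be centred Gaussian, with unit variances and correlations $\rho=(\rho_{ij})_{i<j}$. The function
$$\Upsilon(\theta,\rho)=\mathbb E\prod_{j=1}^vG\big(\sqrt{r_0}\,(\xi_j+\theta)\big)$$
is smooth near $(0,0)$, because $G$ is bounded and the derivatives can be put on the Gaussian density.

View a multi-index $\mathbf e=(e_{ij})$ as a loopless multigraph on $v$ vertices, with degrees $n_1,\dots,n_v$. On the Gaussian density, $\partial/\partial\rho_{ij}$ acts as $\partial^2/\partial x_i\partial x_j$ (Plackett (1954)). Hence
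$$\partial_\theta\partial_\rho^{\mathbf e}\Upsilon(0,0)=\sum_{j=1}^vc_{n_j+1}\prod_{i\ne j}c_{n_i}.$$
In a nonzero product, all indices are at least $m$. Their sum $2|\mathbf e|+1$ is odd, so one of them is odd and at least $m'$. Therefore $|\mathbf e|\ge e_0$, where $2e_0+1=m'+(v-1)m$. When $|\mathbf e|=e_0$, every nonzero product equals $c_{m'}c_m^{v-1}$.

Such a product does occur. Join the first vertex to $m'-1$ others by single edges. Split these $m'-1$ vertices into pairs, and join each pair by $m-1$ edges. Join the last two vertices by $m$ edges. The degrees are $(m'-1,m,\dots,m)$, as required.

By Taylor's formula,
$$\partial_\theta\Upsilon(0,\rho)=c_{m'}c_m^{v-1}\,\mathcal P(\rho)+O(|\rho|^{e_0+1}),$$
where $\mathcal P$ is a nonzero homogeneous polynomial of degree $e_0$ with nonnegative coefficients. For large $L$, the correlations $\rho_{ij}=r_{(j-i)L}/r_0$ are all positive and comparable to $L^{2d-1}$. The first term then dominates, and $b\ne0$. □

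### 6.3 Comparison with percolation

The following bound is classical; the coupling is that of Edwards and Sokal (1988).

**Lemma 2.** *Let $\sigma\in\{\pm1\}^M$ have law proportional to $\exp(\sum_{u<v}J_{uv}\sigma_u\sigma_v)$, with real $J_{uv}$. Open the edges independently, with probabilities $1-e^{-2|J_{uv}|}$. Then $|\mathbb E\,\sigma_1\sigma_M|$ is at most the probability that an open path joins $1$ to $M$.*

*Proof.* Take the open edges independent of $\sigma$. Call an edge *satisfied* if $J_{uv}\sigma_u\sigma_v>0$, and *active* if it is open and satisfied. In the joint weight of $\sigma$ and the set of active edges, an inactive edge contributes $e^{-|J_{uv}|}$, whether it is satisfied or not. Given the active edges, $\sigma$ is therefore uniform among the configurations which satisfy them all. This law is invariant under reversing the signs on one active component. So $\sigma_1\sigma_M$ has conditional mean zero unless $1$ and $M$ are joined by active, hence open, edges. □
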